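# The Price of Maximum Likelihood in Compressing High Dimensional Gaussian Vectors under Convex Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider universal compression of $n$ i.i.d. Gaussian vectors in $\mathbb R^k$ with identity covariance and mean in a known closed convex set. For a ball and $k=\Theta(n)$, Santhanam and Bakshi showed that predicting with the sample mean costs a factor $\log n$ more than a James-Stein scheme. We determine how large such a loss can be when the likelihood is maximized over the set itself. Given one training sample, the largest excess of this Maximum Likelihood (ML) compressor over the minimax redundancy is $k\ln\min\{k,\ln n\}+O(k)$. For $k=\Theta(n)$ this is $(1+o(1))k\ln\ln n$, and on the sets that attain it, blockwise James-Stein shrinkage removes all but $O(k)$. As $k,n\to\infty$, the largest ML redundancy among compact convex sets with minimax redundancy at most $C$ is $(1+o(1))\sqrt{2kC/e}$, provided $\ln k\ll C\ll k$. The largest ratio of the two redundancies has order $\sqrt{k/\ln k}$. The main upper bounds use a prior obtained by averaging the ML estimate over noise levels.**

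## I. Introduction

This paper asks how much is lost by describing each Gaussian vector with the distribution that best fits the earlier ones. The vectors are i.i.d. $\mathcal N(\mu,I)$ in $\mathbb R^k$, and $\mu$ is known to lie in a convex set $A$.

Santhanam and Bakshi [1] studied the case where $A$ is a ball of constant radius $\sqrt R$ and $k=\Theta(n)$. A compressor built on the James-Stein (JS) estimate [2] then has redundancy $\Theta(n)$, which is the optimal order. The compressor built on the sample mean has redundancy $\Theta(n\log n)$.

The sample mean maximizes the likelihood over all of $\mathbb R^k$, and so ignores $A$. If the likelihood is maximized over the ball, the estimate stays within $2\sqrt R$ of the truth and the redundancy is at most $2Rn$. The separation in [1] therefore leaves open how far ML can fall behind once it uses the constraint.

We give two answers. Measured by the difference from the minimax redundancy, the worst loss is $k\ln\ln n+O(k)$ when $k\ge\ln n$. So no convex set reproduces a gap of order $n\log n$, but some have a gap much larger than $n$. Measured by the ratio, the loss can be far greater than $\log n$. When $k=\Theta(n)$, there are convex subsets of the ball of [1] on which ML has redundancy of order $\sqrt{n\log n}$ and shrinkage has redundancy $O(\log n)$. No compact convex set has a ratio of larger order.

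The cause of the $\ln\ln n$ is as follows. Suppose $A$ is the convex hull of $J$ orthogonal balls with geometrically increasing radii. At any given noise level the constraint binds on only a few of the balls, and ML behaves as though $A$ were their product. The hull has smaller volume than the product by a factor of about $J^k$, and a good compressor gains from this. A sequence of length $n$ passes through order $\ln n$ noise levels, so $J$ can be of order $\ln n$.

Plug-in codes are classical for a fixed model and $n\to\infty$ [3], [4]. At a single sample size, Zhang [5] and Chatterjee [6] showed that the risk of convex constrained ML can exceed the minimax risk by a factor of order $\sqrt k$. Further bounds and examples appear in [7], [8], and our second example is a round version of Chatterjee's. Mourtada [9] characterized the minimax redundancy and regret in this model up to constant factors. Bounds of that precision cannot detect a term $k\ln\ln n$ inside a redundancy of order $k\ln n$. To our knowledge, neither the additive law nor the sharp constant below was known.

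Three tools are borrowed. Bounding the risk of a projection by its divergence is due to Meyer and Woodroofe [10]. Integrating projections over the noise level is used by Pathak and Zhivotovskiy [11] to decompose the Gaussian width. The rotation in Lemma 6 is from Rioul's proof of the entropy power inequality [12].

Section II states the results. Section III proves the upper bounds, and Section IV constructs the sets that match them.

## II. Problem Setup and Main Results

Let $X_0,X_1,\ldots$ be i.i.d. with density $p_\mu=\mathcal N(\mu,I)$, where $\mu\in A\subset\mathbb R^k$ and $A$ is nonempty, closed and convex. We write $Z$ for a standard Gaussian vector and $B(c,r)$ for a Euclidean ball. The constant in $O(k)$ is always absolute. The minimax redundancy is
$$R_n(A)=\inf_q\sup_{\mu\in A}\mathbb E\ln\frac{p_\mu(X_1,\ldots,X_n)}{q(X_1,\ldots,X_n)},$$
where $q$ ranges over all densities. Replacing the expectation by a supremum over sequences gives the minimax regret $\hat R_n(A)$. By Shtarkov's formula [13], [9],
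$$e^{\hat R_n(A)}=(2\pi)^{-k/2}\int e^{-\operatorname{dist}(y,\sqrt nA)^2/2}\,dy.\tag{1}$$

### A. Redundancy with a training sample

As in [1], $R_n(A|X_0)$ denotes the minimax redundancy when $q$ may depend on $X_0$. It is finite even for unbounded $A$. We use three standard facts.

**Proposition 1:**

(a) For a bounded random $\Theta\in A$ independent of $Z$, $R_n(A)\ge h(\sqrt n\Theta+Z)-h(Z)$.

(b) A ball of radius $r$ in $\mathbb R^d$ has $R_n\le\frac d2\ln(1+nr^2/d)$.

(c) $R_n(A|X_0)\le R_n(A)$. If $A$ lies in a ball of radius $\sqrt k$, then also $R_n(A)\le R_n(A|X_0)+k/2$.

**Proof** Part (a) is the lower bound by mutual information. For (b), mix over the prior $\mathcal N(c,(r^2/d)I)$, where $c$ is the center. For the first claim of (c), ignore $X_0$. For the second, describe $X_0$ using (b) and note that $R_n\le R_{n+1}$. □

### B. Compressors built from estimates

Given $l$ samples with average $\bar X_l$, the ML estimate over $A$ is the Euclidean projection $\Pi_A(\bar X_l)$. The ML compressor describes the next sample by $\mathcal N(\Pi_A(\bar X_l),I)$. Its redundancy on $X_1,\ldots,X_n$ given $X_0$ is
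$$\ell_n(\mu,A)=\frac12\sum_{l=1}^n\mathbb E\|\Pi_A(\bar X_l)-\mu\|^2,\qquad L_n(A)=\sup_{\mu\in A}\ell_n(\mu,A).$$

Our first result bounds $L_n$ on every compact convex set.

**Theorem 1:** Let $A\subset\mathbb R^k$ be compact and convex, let $n\ge1$, and put $C=R_n(A)$.

(a) For all $b>0$,
$$L_n(A)\le\Big(1+\frac1b\Big)\Big(C+\frac k2\ln(1+b^2)\Big).$$
In particular, $L_n(A)\le2C+\sqrt{2kC}$.

(b) $L_n(A)\le C+k\ln\min\{k,\max(1,C/k)\}+5k$.

(c) $L_n(A)\le2\hat R_n(A)$. □

Thus ML is order optimal whenever $C=\Omega(k)$, as it is for the ball in [1]. The main result determines the additive loss.

**Theorem 2:** For all $k\ge1$ and $n\ge16$, with the supremum over closed convex $A\subset\mathbb R^k$,
$$\sup_A\big[L_n(A)-R_n(A|X_0)\big]=k\ln\min\{k,\ln n\}+O(k).$$
If $16k/n\le R\le k$ and $A$ is restricted to subsets of $B(0,\sqrt R)$, the same formula holds with $\ln(nR/k)$ in place of $\ln n$. □

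The last result covers sets whose redundancy is small compared with the dimension.

**Theorem 3:** Let $k,n\to\infty$, and let $A$ range over compact convex subsets of $\mathbb R^k$ with more than one point.

(a) If $C/\ln k\to\infty$ and $C/k\to0$, then
$$\sup\{L_n(A):R_n(A)\le C\}=(1+o(1))\sqrt{2kC/e}.$$

(b) $\sup_A L_n(A)/R_n(A)=\Theta\big(\sqrt{k/\ln k}\big)$.

If $k=O(n)$, both statements remain true for subsets of $B(0,\sqrt R)$, for any fixed $R>0$. □

The training sample plays no role in Theorem 3. One may instead describe $X_1$ by the optimal single letter compressor, as in [1], and use ML afterwards. The resulting redundancy lies between $(1-1/n)L_n(A)$ and $L_n(A)+R_n(A)$, because the terms of $\ell_n$ are nonincreasing (Lemma 4).

## III. Maximum Likelihood Based Compressors

Fix $\mu\in A$. Let $K=A-\mu$, which contains $0$, and let $\Pi$ be the projection onto $K$. The ML error after $l$ samples is distributed as $\Pi(\sigma Z)$ with $\sigma=l^{-1/2}$. Put $\sigma_n=n^{-1/2}$, and define
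$$\varrho(\sigma)=\frac{\mathbb E\|\Pi(\sigma Z)\|^2}{\sigma^2},\qquad \psi(\sigma)=\mathbb E\langle\Pi(\sigma Z),Z\rangle,$$
$$\Phi(\sigma)=\mathbb E\max_{\theta\in K}\Big[\langle\theta,Z\rangle-\frac{\|\theta\|^2}{2\sigma}\Big].$$
The function $\Phi$ increases with $K$ and adds over orthogonal products. The maximum is attained at $\Pi(\sigma Z)$, so $\Phi=\psi-\sigma\varrho/2$.

The map $\Pi$ is the gradient of a convex function and is 1-Lipschitz. Its derivative $D\Pi$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq D\Pi\preceq I$.

The next lemma collects known properties of projections [10], [11], [14] and applies them to $\ell_n$.

**Lemma 4:** The function $\varrho$ is nonincreasing, and $\sigma^2\varrho$ and $\psi$ are nondecreasing. Moreover,
$$\varrho(\sigma)\le\frac{\psi(\sigma)}\sigma=\mathbb E\operatorname{tr}D\Pi(\sigma Z)\le k,\qquad \Phi(\sigma)=\frac12\int_0^\sigma\varrho,\tag{2}$$
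$$\int_{\sigma_n}^1\varrho\,\frac{d\sigma}\sigma\le\ell_n(\mu,A)\le\int_{\sigma_n}^\infty\varrho\,\frac{d\sigma}\sigma,\tag{3}$$
$$-k\le\ell_n(\mu,A)-\int_{\sigma_n}^1\frac{2\Phi}{\sigma^2}\,d\sigma\le\frac{3k}2.\tag{4}$$

**Proof** Let $\tau>\sigma$, $x=\Pi(\sigma z)$ and $y=\Pi(\tau z)$. Optimality gives $\langle z-x/\sigma,y-x\rangle\le0$ and $\langle z-y/\tau,x-y\rangle\le0$. Adding these and using Cauchy-Schwarz,
$$\big(\|y\|/\tau-\|x\|/\sigma\big)\big(\|y\|-\|x\|\big)\le0.$$
Hence $\|y\|\ge\|x\|$ and $\|y\|/\tau\le\|x\|/\sigma$. Monotonicity of $\Pi$ gives $\langle y-x,z\rangle\ge0$. This proves the first sentence.

Since $0\in K$, we have $\|x\|^2\le\sigma\langle x,z\rangle$. Together with Gaussian integration by parts, this gives the first part of (2). The maximum defining $\Phi$ lies in $[0,\sigma\|z\|^2/2]$. By the envelope theorem its derivative in $\sigma$ is $\|x\|^2/(2\sigma^2)$, which gives the second part.

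The risk $r(t)=\mathbb E\|\Pi(Z/\sqrt t)\|^2$ is nonincreasing, and $r(1)\le k$. So $\sum_{l=1}^n r(l)$ is at least $\int_1^nr$, and is at most both $\int_0^nr$ and $k+\int_1^nr$. Substituting $t=\sigma^{-2}$ gives (3). For (4), also integrate $\varrho/\sigma=2\Phi'/\sigma$ by parts and use $0\le2\Phi/\sigma\le k$. □

The upper bounds are proved in three steps.

- We average the ML estimate over noise levels, and show that a large ML redundancy forces this average to have a large Jacobian.
- We use the average as a prior, so that a large Jacobian forces a large minimax redundancy.
- We adapt the resulting inequality to unbounded sets and to sets of small redundancy.

### A. A prior built from the estimate

Let $K$ be compact. For $b>0$ and $T\ge1$, put
$$\tau=T\sigma_n,\qquad a=\frac{bT}{1+bT},\qquad \nu(\sigma)=(1-a)\tau^{1-a}\sigma^{a-2}.$$
Then $\nu$ is a probability density on $[\tau,\infty)$. For finite $S>\tau$, define
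$$f(z)=\int_\tau^S\Pi(\sigma z)\,\nu(\sigma)\,d\sigma.$$
The map $f$ is Lipschitz and monotone. It takes values in $K$, because $K$ is convex and contains $0$.

**Lemma 5:**
$$\mathbb E\ln\det\big(I+b\sqrt n\,Df(Z)\big)\ge a\int_\tau^S\frac{\psi(\sigma)}{\sigma^2}\,d\sigma.$$

**Proof** For almost every $z$, the matrix $P_\sigma=D\Pi(\sigma z)$ exists for almost every $\sigma$. Dominated convergence then gives $Df(z)=\int_\tau^S\sigma P_\sigma\nu(\sigma)\,d\sigma$.

Let $m(\sigma)=(\sigma/\tau)^a$. Since $bT(1-a)=a$, we have $b\sqrt n\,\sigma\nu(\sigma)=m'(\sigma)$. Set
$$M(s)=I+\int_\tau^s m'(\sigma)P_\sigma\,d\sigma,$$
so that $M(S)=I+b\sqrt n\,Df(z)$ and $I\preceq M(s)\preceq m(s)I$. For almost every $s$,
$$\frac d{ds}\ln\det M(s)=m'(s)\operatorname{tr}\big(M(s)^{-1}P_s\big)\ge\frac{m'(s)}{m(s)}\operatorname{tr}P_s=\frac as\operatorname{tr}P_s.$$
Integrate in $s$, take expectations, and apply (2). □

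**Lemma 6:** $R_n(A)\ge\mathbb E\ln\det\big(I+b\sqrt n\,Df(Z)\big)-\frac k2\ln(1+b^2)$.

**Proof** Let $U,V$ be independent standard Gaussian vectors, and let $c=\sqrt{1+b^2}$. Then
$$Z=(bU+V)/c,\qquad Z'=(U-bV)/c$$
are also independent and standard. Apply Proposition 1(a) with $\Theta=\mu+f(Z)$ and noise $Z'$. Writing $Y=\sqrt nf(Z)+Z'$,
$$R_n(A)\ge h(Y)-h(Z')\ge h(Y|V)-h(U).$$
For fixed $V$, the map $U\mapsto Y$ is Lipschitz and strongly monotone, hence injective. Its derivative is $(I+b\sqrt n\,Df(Z))/c$. By change of variables, $h(Y|V)-h(U)$ is the expected log determinant of this matrix. □

Combining the lemmas and letting $S\to\infty$, we obtain for all $b>0$ and $T\ge1$
$$D_T:=\int_{T\sigma_n}^\infty\frac{\psi(\sigma)}{\sigma^2}\,d\sigma\le\Big(1+\frac1{bT}\Big)\Big(R_n(A)+\frac k2\ln(1+b^2)\Big).\tag{5}$$

### B. Compact sets

**Proof of Theorem 1:** By (2) and (3), $\ell_n(\mu,A)\le D_1$. So (5) gives the first inequality of (a). The choice $b=\sqrt{2C/k}$, or $b\to0$ if $C=0$, gives the second.

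For (c), take $b=T=1$, so that $a=1/2$. The map $z\mapsto z+\sqrt nf(z)$ is injective, and its value at $z$ is within $\|z\|$ of $\sqrt nK$. Changing variables in (1) gives
$$e^{\hat R_n(A)}\ge\mathbb E\det(I+\sqrt n\,Df(Z)).$$
Jensen's inequality and Lemma 5, with $S\to\infty$, yield $\hat R_n(A)\ge D_1/2$.

For (b), first put $b=\max(1,C/k)$ in (a). Since $C/b\le k$, $\ln(1+b^2)\le2\ln b+\ln2$ and $\ln(1+b^2)\le b$, we get
$$L_n(A)\le C+k\ln b+2k.$$

It remains to show $L_n(A)\le C+k\ln k+5k$. Choose $v_1,\ldots,v_k\in K$ in turn, with $v_i$ as far as possible from the span of its predecessors. Call that distance $h_i$, so that $h_1\ge h_2\ge\cdots$. In the Gram-Schmidt basis, completed if necessary, $K\subset\prod_i[-h_i,h_i]$. Hence $\Phi(\sigma)\le\sum_i\min(\sigma/2,h_i)$.

Suppose exactly $m$ of the $h_i$ exceed $\sigma_n$. Integrating the last bound in (4),
$$\ell_n(\mu,A)\le\sum_{i\le m}\ln(h_i\sqrt n)+\Big(\frac52+\ln2\Big)k.$$
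The simplex with vertices $0,v_1,\ldots,v_m$ lies in $K$ and has $m$-dimensional volume $h_1\cdots h_m/m!$. Apply Proposition 1(a) within its span, with the uniform prior. Adding independent noise does not decrease entropy, so
$$C\ge\sum_{i\le m}\ln(h_i\sqrt n)-\ln m!-\frac m2\ln(2\pi e).$$
Subtracting the last two displays proves the claim. □

### C. Unbounded sets

**Proof of the upper bounds in Theorem 2:** Suppose first that $A$ lies in a ball of radius $\sqrt R\le\sqrt k$, and that $\rho=nR/k\ge16$. Proposition 1(b) gives $R_n(A)\le k\ln\rho$. By Theorem 1(b) and Proposition 1(c),
$$L_n(A)\le R_n(A|X_0)+k\ln\min\{k,\ln\rho\}+6k.\tag{6}$$

For general $A$, fix $\mu\in A$ and let $A'=A\cap B(\mu,\sqrt k)$. Since $\|\Pi(Z/\sqrt l)\|\le\|Z\|/\sqrt l$, the projections onto $A$ and $A'$ agree unless $\|Z\|^2>kl$. Therefore
$$\ell_n(\mu,A)-\ell_n(\mu,A')\le\frac12\sum_{l\ge1}\frac{\mathbb E\|Z\|^4}{kl^2}=\frac{\pi^2(k+2)}{12}\le3k.$$
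Apply (6) to $A'$ with $\rho=n$, and use $R_n(A'|X_0)\le R_n(A|X_0)$. □

### D. Sets of small redundancy

The factor $e^{-1/2}$ in Theorem 3 comes from the two monotonicity properties of $\varrho$.

**Lemma 7:** Let $g\ge0$ be integrable and nonincreasing on $(0,\infty)$, with $x^2g(x)$ nondecreasing. Then
$$\int_1^\infty g(x)\,\frac{dx}x\le\frac1{2\sqrt e}\int_0^\infty g(x)\,dx.$$

**Proof** Let $\omega(x)=x^{-1}\mathbf 1\{x>1\}-1/(2\sqrt e)$. On $(0,\sqrt e)$, $\omega$ has integral zero and changes sign once, from negative to positive. Since $g$ is nonincreasing, $\int_0^{\sqrt e}g\omega\le0$.

On $(\sqrt e,\infty)$, $\omega/x^2$ has integral zero and changes sign once, from positive to negative. Since $x^2g$ is nondecreasing, $\int_{\sqrt e}^\infty g\omega\le0$. □

**Proof of the upper bounds in Theorem 3:** Let $T\ge1$ and $\tau=T\sigma_n$. Define $g(x)=\varrho(x\sigma_n)$ for $x\le T$, and $g(x)=\varrho(\tau)T^2/x^2$ for $x>T$. By Lemma 4, $g$ satisfies the hypotheses of Lemma 7, and
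$$\frac12\int_0^\infty g=\frac{\Phi(\tau)+\tau\varrho(\tau)/2}{\sigma_n}=\frac{\psi(\tau)}{\sigma_n}\le TD_T.$$
The last step holds because $\psi$ is nondecreasing.

Split the upper bound in (3) at $\tau$. The first part is at most $TD_T/\sqrt e$ by Lemma 7, and the second is at most $D_T$ by (2). If $R_n(A)\le C$, then (5) gives
$$\ell_n(\mu,A)\le\Big(\frac T{\sqrt e}+1\Big)\Big(1+\frac1{bT}\Big)\Big(C+\frac{kb^2}2\Big).$$
Take $b=\sqrt{2C/k}\to0$ and $T=b^{-1/2}$. The right side is $(1+o(1))\sqrt{2kC/e}$, which is the upper bound in (a).

For (b), write $C=R_n(A)$. If $C\ge\frac18\ln k$, Theorem 1(a) gives $L_n(A)/C\le2+4\sqrt{k/\ln k}$.

Otherwise, let $\delta$ be the diameter of $A$. The uniform prior on a diameter and the entropy power inequality give $C\ge\frac12\ln(1+n\delta^2/(2\pi e))$. Hence
$$L_n(A)\le n\delta^2/2\le\pi e\,(e^{2C}-1)\le2\pi e\,Ck^{1/4}.\qquad\square$$

## IV. Lower Bounds on the ML Redundancy

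### A. The convex hull of balls at many scales

**Proof of the lower bounds in Theorem 2:** It suffices to treat subsets of $B(0,\sqrt R)$, since $R=k$ gives the first statement. Let $\rho=nR/k\in[16,n]$, and set
$$J_0=\min\{k,\lfloor\log_{16}\rho\rfloor\},\qquad d=\lceil k/J_0\rceil,\qquad J=\lfloor k/d\rfloor.$$
Then $J_0/4\le J\le J_0$ and $k-d<dJ\le k$. As $d\ln J\le k$, it follows that
$$dJ\ln J\ge k\ln\min\{k,\ln\rho\}-O(k).\tag{7}$$

Use $J$ blocks of $d$ coordinates, and set any remaining coordinates to zero. Define
$$A=\Big\{(\theta_1,\ldots,\theta_J):\sum_{j=1}^J\frac{\|\theta_j\|}{r_j}\le1\Big\},\qquad r_j=4^j\sigma_n\sqrt d.$$
Since $16^J\le\rho$, this set lies in $B(0,\sqrt R)$, and $4^J\sigma_n\le1$. Write
$$\Lambda=d\sum_{j=1}^J j\ln4.$$

We first bound the ML redundancy at $\mu=0$. Let $1\le i\le J$ and $4^{i-1}\sigma_n\le\sigma\le4^i\sigma_n$. The set $A$ contains the product, over $j>i$, of the balls of radius $2^{i-j}r_j$. Each such radius is at least $c_j\sigma$, where $c_j=2^{j-i}\sqrt d$.

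Let $Z_j$ be the $j$th block of $Z$. Using $(x-c)_+\le x^2/(4c)$ and $\mathbb E\|Z_j\|^4\le3d^2$,
$$\frac{2\Phi(\sigma)}\sigma\ge\sum_{j>i}\mathbb E\big[\|Z_j\|^2-(\|Z_j\|-c_j)_+^2\big]\ge\sum_{j>i}d\Big(1-\frac3{16}4^{i-j}\Big)\ge d(J-i-1).$$
Each of the $J$ intervals has measure $\ln4$ under $d\sigma/\sigma$. So (4) gives
$$L_n(A)\ge d\ln4\sum_{i=1}^J(J-i-1)-k\ge\Lambda-4k.\tag{8}$$

We next bound the minimax redundancy. For $\mu\in A$, put $m_j=\max\{1,\lceil J\|\mu_j\|/r_j\rceil\}$. Then $\|\mu_j\|\le m_jr_j/J$ and $\sum_jm_j\le2J$. There are $\binom{2J}J\le4^J$ vectors of positive integers with sum at most $2J$.

For each such vector, Proposition 1(b) applied to each block gives a compressor for the corresponding product of balls. Its redundancy is at most
$$\begin{aligned}\sum_j\frac d2\ln\Big(1+\frac{16^jm_j^2}{J^2}\Big)&\le d\sum_j\Big[j\ln4-\ln J+\ln m_j+\ln(1+J4^{-j})\Big]\\&\le\Lambda-dJ\ln J+2k.\end{aligned}\tag{9}$$
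Here we used $\sum_j\ln m_j\le J\ln2$ and $\ln(1+x)\le\sqrt x$.

Mixing these compressors uniformly adds at most $J\ln4$. Thus
$$R_n(A|X_0)\le R_n(A)\le\Lambda-dJ\ln J+4k.$$
Together with (8), this shows that the gap is at least $dJ\ln J-8k$. Now apply (7). □

### B. A narrow cone

**Proof of the lower bounds in Theorem 3:** Given $C_0$ with $1\le C_0=o(k)$, define $\xi_0$, $\alpha\in(0,\pi/2)$ and $H$ by
$$\xi_0^2=\sqrt{2kC_0/e},\qquad\sin\alpha=\xi_0/\sqrt k,\qquad H=\sqrt e\,\sigma_n\xi_0.$$
Let $A$ be the intersection of $B(0,H)$ with the circular cone of half angle $\alpha$ about the first axis. Since $H^2=o(k/n)$, this set eventually lies in $B(0,\sqrt R)$ if $k=O(n)$.

On $A$, the last $k-1$ coordinates have norm at most $H\sin\alpha$. Describing them by $\mathcal N(0,I)$ costs at most $nH^2\sin^2\alpha/2=C_0$. Describe the first coordinate using Proposition 1(b). For large $k$,
$$R_n(A)\le C_0+\tfrac12\ln(1+e\xi_0^2)\le C_0+\ln k.\tag{10}$$

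Now take $\mu=0$. Let $\xi$ be the maximum of $\langle v,Z\rangle$ over unit vectors $v$ in the cone. Maximizing over direction and then over length in the definition of $\Phi$ shows that
$$\|\Pi(\sigma Z)\|=\min(\sigma\xi_+,H).$$
Split $Z=(Z_1,Z')$ with $Z'\in\mathbb R^{k-1}$. Then $\xi\ge Z_1\cos\alpha+\|Z'\|\sin\alpha$. Since $\xi_0\to\infty$, this lower bound divided by $\xi_0$ tends to $1$ in probability.

Hence $\varrho(\sigma)\ge(1-o(1))\min(\xi_0^2,H^2/\sigma^2)$, uniformly in $\sigma$. By (3),
$$L_n(A)\ge(1-o(1))\,\xi_0^2\Big[\frac12+\frac12\Big(1-\frac en\Big)\Big]=(1-o(1))\sqrt{2kC_0/e}.\tag{11}$$
Take $C_0=C-\ln k$ in (10) and (11) for part (a), and $C_0=\ln k$ for part (b). □

### Comparison with James-Stein shrinkage

In the regime of [1], shrinkage repairs both examples. The proof of Theorem 4 in [1] shows that, in dimension $d\ge3$, the JS estimate from $l$ samples has risk at most
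$$\frac dl-\frac{(d-2)^2}{l\,(d-2+l\|\mu\|^2)}\le\frac2l+\frac{d\|\mu\|^2}{d+l\|\mu\|^2}.$$
Summing over $l$, the JS compressor has redundancy given $X_0$ at most
$$\frac d2\ln\Big(1+\frac{n\|\mu\|^2}d\Big)+1+\ln n.\tag{12}$$

Consider the set of Section IV-A with $R=k\ge\ln^2n$. Then $d\ge3$ and $J(1+\ln n)\le k$. Apply JS separately to each block. By (9) and (12), the redundancy is at most $\Lambda-dJ\ln J+3k$. By (7) and (8), this improves on ML by at least $k\ln\ln n-O(k)$. By Theorem 2, it is therefore within $O(k)$ of the minimax redundancy.

On the cone, use the sample mean for the first coordinate and JS for the others. By (12), the redundancy is at most $C_0+\frac32(1+\ln n)$. For $k=\Theta(n)$ and $C_0=\ln k$ this is $O(\ln n)$, whereas ML incurs $\Theta(\sqrt{n\ln n})$.

## V. Conclusion

We determined how much the ML compressor can lose on a convex set of Gaussian means. For $k=\Theta(n)$, its largest excess redundancy given a training sample is $k\ln\ln n+O(k)$. Its largest ratio to the minimax redundancy on compact sets has order $\sqrt{n/\ln n}$. Blockwise James-Stein shrinkage removes the leading loss on the sets that attain these bounds. The $O(k)$ term in Theorem 2, the constant in Theorem 3(b), and the exact worst case when the minimax redundancy is proportional to $k$ remain open.

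## References

[1] N. P. Santhanam and M. Bakshi, "Universal compression of high dimensional Gaussian vectors with James-Stein shrinkage," *IEEE Int. Symp. Information Theory*, 2023.

[2] W. James and C. Stein, "Estimation with quadratic loss," *Berkeley Symp. on Math. Statist. and Prob.*, pp. 361–379, 1961.

[3] J. Rissanen, "Stochastic complexity and modeling," *Ann. Statist.*, vol. 14, 1986.

[4] P. Grünwald and S. de Rooij, "Asymptotic log-loss of prequential maximum likelihood codes," *Conf. on Learning Theory*, 2005.

[5] L. Zhang, "Nearly optimal minimax estimator for high-dimensional sparse linear regression," *Ann. Statist.*, vol. 41, 2013.

[6] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, vol. 42, 2014.

[7] A. Prasadan and M. Neykov, "Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint," arXiv:2406.05911.

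[8] L. Aolaritei, M. I. Jordan, R. Pathak, and A. Ulichney, "Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal?" arXiv:2506.10354.

[9] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.

[10] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[11] R. Pathak and N. Zhivotovskiy, "Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes," preprint, 2026.

[12] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Information Theory*, vol. 63, 2017.

[13] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problemy Peredachi Informatsii*, vol. 23, 1987.

[14] P. H. Calamai and J. J. Moré, "Projected gradient methods for linearly constrained problems," *Math. Programming*, vol. 39, 1987.
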